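\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fJ}{\mathfrak{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Rates for One-shot Surrogate Learning in PDE-constrained Optimization Under Uncertainty by Penalty Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

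\begin{document}
\maketitle

\begin{abstract}
One-shot methods for optimal control under uncertainty fit a surrogate of the state together with the control, and enforce the PDE by a quadratic penalty at $N$ random parameters. Guth, Schillings and Weissmann bounded the mean squared error of such a method by $O(N^{-1/2})$. We show that the optimal control can be recovered from the same data with mean squared error $O(N^{-2/p})$, where $p\le1$ is the summability exponent of the holomorphic operator family. The method uses Legendre surrogates, evaluates the tracking term in closed form, and combines the minimizers for three penalty parameters. The rate holds for every bounded linear functional of the control. It holds in norm under a Hilbert--Schmidt condition that the standard elliptic problem satisfies. We prove a matching minimax lower bound, and we show that the best single penalty parameter can lose a factor $N$.
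\end{abstract}

\noindent{\footnotesize{\bf Keywords.} Surrogate Learning, Optimization under Uncertainty, Penalty Methods, Extrapolation, Minimax Rates}

\section{Introduction}

The cost of controlling a partial differential equation (PDE) with random coefficients is usually dominated by solving the equation for many coefficients and many controls. The one-shot approach of Guth, Schillings and Weissmann \cite{GSW} avoids these solves. It represents the state by a surrogate with parameters $\theta$, adds the squared PDE residual at $N$ independent samples to the objective with weight $\lambda$, and minimizes over $\theta$ and the control $z$ at once.

The consistency theorem of \cite[Section 5]{GSW} bounds the mean squared error of the minimizer by
\begin{equation}\label{eq:old}
\frac{C_1}{\lambda^2}+\frac{C_2\lambda^2}{N},
\end{equation}
which is of order $N^{-1/2}$ for $\lambda=N^{1/4}$. The error is measured against a limit problem in which the surrogate solves the PDE exactly. The bound therefore does not include the approximation error of the surrogate.

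We measure the error against the solution $(z^*,u^*)$ of the original control problem. We work with the Legendre surrogates used in \cite{GSW}, and with a class of operators containing the $p$-analytic families considered there. The tracking term does not involve the PDE, so we evaluate it by Parseval's identity instead of sampling it. For the resulting control $z_N^\lambda$ and state we replace \eqref{eq:old} by
\[
\frac{C}{\lambda^2}+\frac{C\lambda^2}{N^{4/p-2}} .
\]
Both terms now come from systematic errors. The first is the usual penalty bias. The second is a locking effect: a large penalty shrinks the control, because the surrogate cannot remove the whole residual. To leading order, both errors cancel in
\begin{equation}\label{eq:extra}
\widehat z_N^{\,\lambda}:=5z_N^{\lambda}-2z_N^{\lambda/2}-2z_N^{2\lambda}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, gives
\[
\E\|\widehat z_N^{\,\lambda}-z^*\|^2\le CN^{-2/p}\qquad\text{for }\lambda=N^{1/p-1/2},
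\]
under a Hilbert--Schmidt condition. For the elliptic example of \cite{GSW}, the well-posedness assumption made there already yields $N^{-2}$.

\subsection{Literature overview}

With exact PDE solves, the sample average approximation of linear-quadratic problems has mean squared error $O(N^{-1})$, see Milz \cite{Milz}. Geiersbach and Milz \cite{GM} balance penalty and sample size for almost sure conic constraints. Nobile, Raviola and Schaeffer \cite{NRS} go beyond the Monte Carlo rate by a stochastic gradient method with least-squares control variates. Their method evaluates exact gradients at the samples, which requires state and adjoint solves. Quasi-Monte Carlo rules \cite{GKKSS} and sparse quadrature \cite{ZS} use designed points. Such points can give higher rates than independent ones, and our lower bounds do not concern them.

Adcock, Dexter and Moraga \cite{ADM} recover holomorphic functions from independent exact values with squared $L^2$ error $O((N/\log N)^{1-2/p})$, for $p<1$. For integrals, a further factor $N^{-1}$ can be gained by using a least-squares fit as a control variate. Migliorati and Nobile \cite{MN} do so with a second, independent sample. Portier and Segers \cite{PS} use one sample and far fewer than $N$ regressors. These results identify the exponent $2/p$, up to logarithms, for integrating a fixed function whose values are available. A one-shot method has no such values, and its least-squares problem is weighted by the parametric operator. We obtain the additional factor from one sample, with up to a constant multiple of $N$ basis functions, by a symmetry argument. We are not aware of an earlier result with this rate for the control.

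Extrapolation in inverse powers of a penalty parameter is classical \cite{FM,King}. Formula \eqref{eq:extra} also removes a term that grows with the penalty. Eliminating the state from a penalized problem is familiar from \cite{vLH}.

\subsection{Outline of the paper}

The paper contains the following results.
\begin{itemize}
\item We expand the one-shot control in both $\lambda^{-1}$ and $\lambda$ (Lemma~\ref{lem:penalty}).
\item We show that each Legendre coefficient of the learned solution operator, tested against a fixed vector, gains half an order over the bound for the whole operator (Proposition~\ref{prop:signs}). Together with the expansion, this gives Theorem~\ref{thm:main}.
\item We show that the rates cannot be improved from the same data, even with exact PDE solves (Theorem~\ref{thm:minimax}), and that tuning $\lambda$ cannot replace extrapolation (Theorem~\ref{thm:single}).
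\end{itemize}
Sections~\ref{sec:op} and \ref{sec:ocp} describe the operators and the control problem. Section~\ref{sec:sur} constructs the surrogate space. Section~\ref{sec:cons} contains the error analysis and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} discusses the limits of the results.

\section{Holomorphic parametric operator equations}\label{sec:op}

Let $U=[-1,1]^{\N}$ carry the uniform product probability measure $\mu$, and let $V$ and $W'$ be separable real Hilbert spaces. Fix $0<p\le1$ and a positive nonincreasing sequence $b\in\ell^p(\N)$. Put $\|t\|_b=\sum_jb_j|t_j|$. Let $O_\eps$ be the open $\eps$-neighbourhood of $U$ in the Banach space of complex sequences with $\|t\|_b<\infty$. We call a Banach space valued function on $U$ \emph{$(b,\eps)$-holomorphic with bound $M$} if it has a holomorphic extension to $O_\eps$, with values in the complexification, that is bounded by $M$.

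\begin{assumption}\label{ass}
The map $A:U\to\mathcal L(V,W')$ is $(b,\eps_0)$-holomorphic with bound $a_{\max}$. For $y\in U$ the operator $A(y)$ is bijective and $\|A(y)^{-1}\|\le1/a_{\min}$.
\end{assumption}

The $p$-analytic families of \cite[Assumption 5.1]{GSW} satisfy this, after enlarging and reordering $b$ if necessary, because their Taylor series are dominated by $C\exp\|t\|_b$.

The function $K(y)=A(y)^*A(y)$ has the holomorphic extension $K(t)=A(\bar t)^*A(t)$. For $y\in U$ and $\|t-y\|_b<\eps_0$, the Schwarz lemma gives
\[
\|A(t)-A(y)\|\le\frac{2a_{\max}}{\eps_0}\|t-y\|_b,\qquad
\|K(t)-K(y)\|\le\frac{2a_{\max}^2}{\eps_0}\|t-y\|_b .
\]
We fix $\eps=\eps_0a_{\min}^2/(4a_{\max}^2)$. Then
\begin{equation}\label{eq:coercive}
\|A(t)^{-1}\|\le2/a_{\min},\qquad
\operatorname{Re}\langle K(t)v,v\rangle\ge\tfrac12a_{\min}^2\|v\|^2\qquad(t\in O_\eps).
\end{equation}

Constants $C,c>0$ may change from line to line. They depend only on $p,\eps_0,a_{\min},a_{\max}$, on the weight $\alpha$ below, and on upper bounds for $\|b\|_{\ell^p}$ and the norms of the data $\cB,\cQ,u_0$ below. For $p=1$ they may depend on $b$ itself. They never depend on $N$, on $\lambda$, or on the dimensions of the spaces.

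Let $\cF$ be the set of finitely supported multiindices and $(P_\nu)_{\nu\in\cF}$ the orthonormal Legendre basis of $L^2_\mu(U)$. We write
\[
f_\nu=\int_UfP_\nu\,d\mu,\qquad w_\nu=\|P_\nu\|_\infty^2=\prod_j(2\nu_j+1),\qquad
|\Lambda|_w=\sum_{\nu\in\Lambda}w_\nu^{44}.
\]
The exponent $44$ is chosen for convenience. Each $\nu$ can be written uniquely as $\sigma+2\kappa$ with $\sigma,\kappa\in\cF$ and $\sigma_j\in\{0,1\}$. We then write $\nu\equiv\sigma$. The next lemma follows the standard summability argument \cite{CD}, with an extra factor for summing over such parity classes.

\begin{lemma}\label{lem:major}
There are positive numbers $m_\nu,\xi_\nu$, depending only on $b$ and $\eps$, with $m_0=1$, and a constant $C_0$ such that
\begin{equation}\label{eq:sums}
\sum_{\nu\in\cF}w_\nu^{44}m_\nu^p\le C_0,\qquad\sup_\sigma\sum_{\nu\equiv\sigma}\xi_\nu^2\le C_0 ,
\end{equation}
and every $(b,\eps)$-holomorphic $f$ with bound $M$ satisfies
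\begin{equation}\label{eq:coef}
\|f_\nu\|\le M\xi_\nu m_\nu\le Mm_\nu,\qquad\sum_\nu w_\nu^{1/2}\|f_\nu\|\le CM .
\end{equation}
The Legendre series of $f$ converges to $f$ uniformly on $U$.
\end{lemma}

\begin{proof}
Call $\rho\in[1,\infty)^{\N}$ admissible if $\sum_j(\rho_j-1)b_j\le\eps/4$. Let $c_\nu\in(0,1]$ be the infimum of $\rho^{-\nu}$ over admissible $\rho$, and put $\bar\rho=1+\eps/(8\|b\|_{\ell^1})$. We claim that
\begin{equation}\label{eq:csum}
\sum_\nu w_\nu^ac_\nu^p\le C_a\qquad\text{for every }a\ge0 .
\end{equation}
Split $\nu=\nu'+\nu''$ into the entries with $j\le J$ and with $j>J$. Take $\rho_j=\bar\rho$ for $j\le J$, and $\rho_j=1+\eps\nu_j/(8b_j|\nu''|)$ for $j>J$, with $0/0=0$. This sequence is admissible. Since $k!\le k^k\le e^kk!$ and $w_{\nu''}\le3^{|\nu''|}$, we have
\[
w_\nu^ac_\nu^p\le w_{\nu'}^a\bar\rho^{-p|\nu'|}\cdot\Big(\frac{|\nu''|!}{\nu''!}d^{\nu''}\Big)^p,
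\qquad d_j=3^{a/p}\,8e\,b_j/\eps .
\]
The first factor is summable over $\nu'\in\N_0^J$. If $p=1$, choose $J$ with $\sum_{j>J}d_j\le1/2$. By the multinomial theorem, the second factor then has sum at most $2$. If $p<1$, put $q_j=2\|d\|_{\ell^p}^pd_j^{1-p}$, so that $\sum_jd_j/q_j=1/2$. Let $J$ be the number of indices with $q_j>1/2$. H\"older's inequality bounds the sum of the second factor by
\[
\Big(\sum_{\nu''}\frac{|\nu''|!}{\nu''!}(d/q)^{\nu''}\Big)^p\Big(\sum_{\nu''}(q^{\nu''})^{\frac p{1-p}}\Big)^{1-p}
\le2^p\prod_{j>J}\big(1-q_j^{\frac p{1-p}}\big)^{p-1}.
\]
Both $J$ and this product are bounded in terms of $p$ and an upper bound for $\|d\|_{\ell^p}$. This proves \eqref{eq:csum}.

Now let $\nu=\sigma+2\kappa$, let $\rho',\rho''$ be admissible, and put $\rho_j=\max\{\rho_j',\rho_j'',\bar\rho\}$. Then $\sum_j(\rho_j-1)b_j<\eps$. The filled Bernstein ellipse with parameter $\rho_j$ lies within distance $\rho_j-1$ of $[-1,1]$, so the product of these ellipses lies in $O_\eps$. Expand $f$ in Chebyshev polynomials $T_k$ in the variables $j\in\operatorname{supp}\nu$. By Cauchy's formula, the coefficients are bounded by $M\prod_{j\in\operatorname{supp}\nu}2\rho_j^{-k_j}$. The integral $\frac12\int_{-1}^1T_kP_n$ vanishes for $k<n$ and has modulus at most $1$. Hence
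\[
\|f_\nu\|\le M\prod_{j\in\operatorname{supp}\nu}\ \sum_{k\ge\nu_j}2\rho_j^{-k}\le Mw_\nu^{a_1}(\rho')^{-\sigma}(\rho'')^{-2\kappa},
\qquad3^{a_1}:=\frac{2\bar\rho}{\bar\rho-1}.
\]
Taking infima gives the first part of \eqref{eq:coef}, with $\xi_\nu=c_\kappa$ and $m_\nu=w_\nu^{a_1}c_\sigma c_\kappa$. Since $w_\nu\le w_\sigma w_\kappa^2$, \eqref{eq:csum} implies \eqref{eq:sums}, and the second part of \eqref{eq:coef} follows. The Legendre series therefore converges uniformly. Its sum equals $f$ almost everywhere, and by continuity everywhere.
\end{proof}

\section{The control problem under uncertainty}\label{sec:ocp}

Let $\cZ$ and $\fJ$ be separable real Hilbert spaces, $\cB\in\mathcal L(\cZ,W')$, $\cQ\in\mathcal L(V,\fJ)$, $u_0\in\fJ$ and $\alpha>0$. Neither $\cB$ nor $\cQ$ needs to be invertible. With $\cV=L^2_\mu(U,V)$, the optimal control problem (OCP) is
\begin{equation}\label{eq:ocp}
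\min_{z\in\cZ,\,u\in\cV}J(u,z):=\frac12\int_U\|\cQ u-u_0\|^2d\mu+\frac\alpha2\|z\|^2
\quad\text{subject to }A(y)u(y)=\cB z\ \text{ a.e.}
\end{equation}
Put $S(y)=A(y)^{-1}\cB$ and $\cM=\cQ^*\cQ$. By \eqref{eq:coercive}, Lemma~\ref{lem:major} applies to $A^{-1}$ and to $S$. Our strongest norm estimate involves the quantity
\[
\gamma:=\sum_{\nu\in\cF}\|\cM S_\nu\|_{\mathrm{HS}}\in[0,\infty],
\]
where HS denotes the Hilbert--Schmidt norm. It is finite if $\cZ$ or $\fJ$ has finite dimension. It is also finite if $\cQ$ and $\cB$ belong to the Schatten class of order $6$, because then $\gamma\le\|\cQ\|_6^2\|\cB\|_6\sum_\nu\|(A^{-1})_\nu\|$.

\subsection{Example}

The model problem of \cite[Section 3.1]{GSW} has $V=H_0^1(D)$, $W'=H^{-1}(D)$ and $\cZ=\fJ=L^2(D)$, on a bounded Lipschitz domain $D\subset\R^d$ with $d\le3$. The maps $\cQ$ and $\cB$ are the embeddings, and
\[
A(y)v=-\nabla\cdot\Big(\big(a_0+\textstyle\sum_jy_j\psi_j\big)\nabla v\Big)
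\]
is uniformly elliptic. Assumption~\ref{ass} holds if $\|\psi_j\|_{L^\infty}\le b_j$. Up to reordering, the case $p=1$ is the well-posedness assumption of \cite{GSW}. The singular values of $\cQ$ and $\cB$ are $O(j^{-1/d})$ by Weyl's law, so $\gamma<\infty$, even for $d\le5$.

\subsection{Optimality conditions}

We also regard $S$ as an operator $\cZ\to\cV$, and let $\cM$ act pointwise on $\cV$. The reduced objective $J(Sz,z)$ has Hessian $H=\alpha I+S^*\cM S\ge\alpha I$. The unique solution of \eqref{eq:ocp} is characterized by
\begin{equation}\label{eq:opt}
u^*=Sz^*,\qquad\alpha z^*+S^*g=0,\qquad g:=\cQ^*(\cQ u^*-u_0).
\end{equation}
Comparison with $z=0$ gives $\|z^*\|\le C$, and \eqref{eq:coef} gives $\sum_\nu\|g_\nu\|\le C$.

\section{Surrogates}\label{sec:sur}

For a finite set $\Lambda\subset\cF$, let $\cV_\Lambda\subset\cV$ consist of the functions $u=\sum_{\nu\in\Lambda}\theta_\nu P_\nu$ with $\theta\in V^\Lambda$. Let $y^1,\dots,y^N$ be independent with law $\mu$. We write $\E_N$ for the sample mean and $\|v\|_N^2=\E_N\|v(y)\|^2$, and we use the same normalized norm on $V^N$. Define
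\[
G_\Lambda=(\E_N[P_\nu P_\kappa])_{\nu,\kappa\in\Lambda},\qquad
\Phi_\Lambda:V^\Lambda\to V^N,\quad(\Phi_\Lambda\theta)_i=\sum_{\nu\in\Lambda}\theta_\nu P_\nu(y^i).
\]
Then $\Phi_\Lambda^*\Phi_\Lambda=G_\Lambda\otimes I$.

\subsection{Stability}

The matrix Chernoff argument of \cite{CDL} controls $G_\Lambda$ when $\sum_{\nu\in\Lambda}w_\nu\le cN/\log N$. To match the lower bound up to a constant, we trade this logarithm for a larger power of $w_\nu$. We use two known results.
\begin{itemize}
\item[(T)] \cite[Theorem 1]{Tik}. Let $X\in\R^n$ be centered with identity covariance, and let $\E\langle X,x\rangle^4\le L$ for all unit vectors $x$. Let $N\ge2n$ and $\Sigma=\frac1N\sum_iX_iX_i^\top$, with independent copies $X_i$. With probability at least $1-1/n$, and with an absolute constant $C$,
\[
\|\Sigma-I\|\le C\Big(N^{-1}\max_i|X_i|^2+\sqrt{Ln/N}\,\big(1+\log^4(N/n)\big)\Big).
\]
\item[(HJ)] \cite[Proposition 6.7]{LT}. If $Z$ is a sum of independent, symmetrically distributed random matrices of norm at most $x$, then $\Prob(\|Z\|>3x)\le4\,\Prob(\|Z\|>x)^2$.
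\end{itemize}

\begin{lemma}\label{lem:gram}
For every $r>0$ there are $\eta\in(0,1/2]$ and $C_r$, depending only on $r$, such that $|\Lambda|_w\le\eta N$ implies
\[
\Prob(\|G_\Lambda-I\|>1/2)\le C_rN^{-r}.
\]
Moreover, every finite $\Lambda$ satisfies $(\E\|G_\Lambda\|^4)^{1/4}\le C(1+|\Lambda|_w/N)$.
\end{lemma}

\begin{proof}
\emph{Step 1: fourth moments.} Every real polynomial $f$ satisfies
\begin{equation}\label{eq:hyper}
\|f\|_{L^4}^2\le\sum_\nu w_\nu^3f_\nu^2 .
\end{equation}
In one variable, write $f=f_0+h$ and $s^2=\sum_{k\ge1}(2k+1)^3f_k^2$. Then $\E h^2\le s^2/27$. Also $|h|\le s/2$, because $\sum_{k\ge1}(2k+1)^{-2}<1/4$. Thus
\[
\E f^4\le f_0^4+8f_0^2\,\E h^2+3\,\E h^4\le(f_0^2+s^2)^2.
\]
Induction on the number of variables, using the triangle inequality in $L^2$, gives \eqref{eq:hyper}.

\emph{Step 2: diagonal blocks.} Let $0<\delta\le1/36$ be small, depending on $r$. Put $\eta=(\delta/2)^{16}$ and $\delta_j=2^{-j}\delta$ for $j\ge1$. Define $\Lambda_j=\{\nu\in\Lambda:2^{j-1}\le w_\nu<2^j\}$ and $\Lambda_j^+=\bigcup_{l\ge j}\Lambda_l$. We consider only $j$ with $\Lambda_j\ne\emptyset$. These satisfy $2^{44(j-1)}\le N$, so there are $O(\log N)$ of them, and
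\begin{equation}\label{eq:blocks}
1\le\#\Lambda_j^+\le\sum_{\nu\in\Lambda_j^+}w_\nu\le2^{-43(j-1)}\eta N\le\delta_j^{16}N,
\qquad\delta_j^{22}N\ge(\delta/2)^{22}\sqrt N .
\end{equation}
Let $n=\lceil\delta_j^{16}N\rceil$. Form $X\in\R^n$ by multiplying $(P_\nu(y))_{\nu\in\Lambda_j}$ by an independent random sign and appending further independent random signs. This vector is centered, has identity covariance, and satisfies $|X|^2\le2n$. By \eqref{eq:hyper} we can take $L=16\cdot2^{6j}\le16\delta_j^{-6}$. So (T) gives $\Prob(\|\Sigma-I\|>x_0)\le1/n$, where $x_0=C\delta_j^4\ge2n/N$.

Let $Z=\Sigma-\Sigma'$ with an independent copy $\Sigma'$. Its summands have norm at most $2n/N$, and $\Prob(\|Z\|>2x_0)\le2/n$. Applying (HJ) $k$ times gives $4\,\Prob(\|Z\|>2\cdot3^kx_0)\le(8/n)^{2^k}$. By independence of $\Sigma$ and $\Sigma'$,
\[
\Prob(\|\Sigma-I\|>3^{k+1}x_0)\le(8/n)^{2^k}.
\]
Choose $k$ with $2^{k-1}\ge r+1$, and then $\delta$ so small that $3^{k+1}x_0\le\delta_j^2$. The matrix $G_{\Lambda_j}$ is a principal submatrix of $\Sigma$. By \eqref{eq:blocks},
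\begin{equation}\label{eq:diag}
\|G_{\Lambda_j}-I\|\le\delta_j^2
\end{equation}
holds outside an event of probability at most $C_rN^{-r-1}$.

\emph{Step 3: truncated products.} Let $\mathbb B_j$ and $\mathbb B_j^+$ be the $L^2$ unit balls of the real polynomials with indices in $\Lambda_j$ and $\Lambda_j^+$. Let $[f]_t$ denote $f$ clipped to $[-t,t]$. Put $t=\delta_j^{-4}$, and for $t'\in\{\delta_j^{-4},\delta_j^{-5}\}$ define
\[
\Gamma_{j,t'}=\sup_{f,h\in\mathbb B_j^+}\big|(\E_N-\E)\,[f]_t[h]_{t'}\big| .
\]
Write the product as a difference of squares. Squaring is $4t'$-Lipschitz on $[-2t',2t']$, and clipping is $1$-Lipschitz. The Rademacher average of $\mathbb B_j^+$ is at most $(\#\Lambda_j^+/N)^{1/2}\le\delta_j^8$. Symmetrization and contraction \cite[Lemma 6.3, Theorem 4.12]{LT} therefore give $\E\Gamma_{j,t'}\le C\delta_j^3\le\delta_j^2/2$ for small $\delta$. Changing one sample changes $\Gamma_{j,t'}$ by at most $2\delta_j^{-9}/N$. By the bounded differences inequality,
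\begin{equation}\label{eq:trunc}
\Gamma_{j,t'}\le\delta_j^2
\end{equation}
holds outside an event of probability at most $\exp(-\delta_j^{22}N/8)$. By \eqref{eq:blocks}, all instances of \eqref{eq:diag} and \eqref{eq:trunc} hold together with probability at least $1-C_rN^{-r}$.

\emph{Step 4: assembling the blocks.} Work on this event, and put $x=\|G_\Lambda-I\|$ and $t'=\delta_j^{-5}$. Let $f\in\mathbb B_j$ and $h\in\mathbb B_j^+$. We have $(f-[f]_t)^2\le f^2-[f]_t^2$. The right-hand side has mean at most $t^{-2}\E f^4\le\delta_j^2$. By \eqref{eq:diag} and \eqref{eq:trunc}, its sample mean is at most $3\delta_j^2$. Now write
\[
fh=[f]_t[h]_{t'}+[f]_t(h-[h]_{t'})+(f-[f]_t)h .
\]
The middle term has modulus at most $th^2/t'=\delta_jh^2$, and $\E_Nh^2\le1+x$. The Cauchy--Schwarz inequality for the last term gives
\[
|(\E_N-\E)fh|\le\delta_j^2+\delta_j(2+x)+\delta_j\big(1+\sqrt{3(1+x)}\big)\le6\delta_j(1+x).
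\]
A polynomial of norm one with components $f_j$ in the blocks $\Lambda_j$ has square $\sum_jf_j(f_j+2\sum_{l>j}f_l)$. Hence $x\le12\delta(1+x)\le(1+x)/3$, that is, $x\le1/2$.

\emph{Step 5: arbitrary index sets.} Take $\eta$ for $r=4$. If $|\Lambda|_w\le\eta N$, then always $\|G_\Lambda\|\le N$, so $\E\|G_\Lambda\|^4\le C$. If $w_\nu^{44}>\eta N$, expanding the fourth power gives
\[
\big(\E(\E_NP_\nu^2)^4\big)^{1/4}\le2(1+w_\nu/N)\le Cw_\nu^{44}/N.
\]
Any finite $\Lambda$ splits into singletons of this kind and at most $1+2|\Lambda|_w/(\eta N)$ sets of weight at most $\eta N$. The norm of $G_\Lambda$ is at most the sum of the norms for the parts.
\end{proof}

\subsection{Choice of the index set}

Take $\eta$ from Lemma~\ref{lem:gram} with $r=2/p$, and assume $N>C_0/\eta$. From now on,
\begin{equation}\label{eq:Lambda}
\tau=\Big(\frac{C_0}{\eta N}\Big)^{1/p},\qquad\Lambda=\{\nu:m_\nu>\tau\},\qquad\Omega=\{\|G_\Lambda-I\|\le1/2\}.
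\end{equation}
Then $0\in\Lambda$ and $\#\Lambda\le|\Lambda|_w\le C_0\tau^{-p}=\eta N$. In particular, $\Prob(\Omega^c)\le CN^{-2/p}$.

In the spirit of \cite{KU}, we split the remaining indices into the finite dyadic shells $\Lambda^l=\{\nu:2^{-l-1}\tau<m_\nu\le2^{-l}\tau\}$, $l\ge0$. By \eqref{eq:sums},
\begin{equation}\label{eq:shells}
\sum_{l\ge0}2^{-l}|\Lambda^l|_w\le\frac2\tau\sum_{\nu\notin\Lambda}w_\nu^{44}m_\nu\le2C_0\tau^{-p}\le N .
\end{equation}
Lemma~\ref{lem:gram} and Minkowski's inequality then show that
\begin{equation}\label{eq:Y}
Y:=1+\sum_{l\ge0}2^{-l}\|G_{\Lambda^l}\|\qquad\text{satisfies}\qquad\E Y^4\le C .
\end{equation}

\section{Consistency analysis}\label{sec:cons}

We compare three problems. The last two are posed on the event $\Omega$.
\begin{enumerate}
\item The OCP \eqref{eq:ocp}, with solution $(z^*,u^*)$.
\item The penalized empirical risk minimization problem (pERM)
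\begin{equation}\label{eq:perm}
\min_{z\in\cZ,\,u\in\cV_\Lambda}\ J(u,z)+\frac{\lambda}{2N}\sum_{i=1}^N\|A(y^i)u(y^i)-\cB z\|_{W'}^2,
\end{equation}
with solution $(z_N^\lambda,u_N^\lambda)$. Its first term is explicit:
\[
2J(u,z)=\|\cQ\theta_0-u_0\|^2+\sum_{\nu\in\Lambda\setminus\{0\}}\|\cQ\theta_\nu\|^2+\alpha\|z\|^2 .
\]
\item The reduced empirical problem (rERM) $\min_zJ(S_Nz,z)$, with solution $z_N^\circ$, where
\[
S_Nz:=\operatorname*{arg\,min}_{u\in\cV_\Lambda}\|Au-\cB z\|_N .
\]
\end{enumerate}
The rERM serves only for the analysis. On $\Omega^c$ we set $(z_N^\lambda,u_N^\lambda)=0$, as in the conditioned least-squares estimator of \cite{CM}.

On $\Omega$, define $\Delta=S_N-S:\cZ\to\cV$. Define self-adjoint operators $R$ on $\cZ$ and $\cD$ on $\cV_\Lambda$ by
\[
\langle Rz,z\rangle=\|AS_Nz-\cB z\|_N^2=\|A\Delta z\|_N^2,\qquad\langle\cD v,v\rangle_{\cV}=\|Av\|_N^2 .
\]
The spectrum of $\cD$ lies in $[a_{\min}^2/2,\,3a_{\max}^2/2]$, so $S_N$ is well defined and linear. Since $\|AS_Nz\|_N\le\|\cB z\|$, we have $\|S_N\|\le C$. We also put $H_N=\alpha I+S_N^*\cM S_N$.

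\subsection{Error of the learned solution operator}

\begin{lemma}\label{lem:strong}
On $\Omega$ we have $\|\Delta\|^2+\|R\|\le CN\tau^2Y$.
\end{lemma}

\begin{proof}
Let $S^\perp=\sum_{\nu\notin\Lambda}S_\nu P_\nu$ and $\|z\|=1$. By \eqref{eq:coef}, \eqref{eq:shells} and the Cauchy--Schwarz inequality,
\[
\|S^\perp z\|_{\cV}^2\le CN\tau^2,\qquad
\|S^\perp z\|_N\le C\sum_l\|G_{\Lambda^l}\|^{1/2}(\#\Lambda^l)^{1/2}2^{-l}\tau\le C\tau\sqrt{NY}.
\]
The function $(S-S^\perp)z$ is a competitor in the definition of $S_Nz$. Hence $\|A\Delta z\|_N\le a_{\max}\|S^\perp z\|_N$, which bounds $\|R\|$ and $\|\Delta z\|_N$. Finally, $\Delta z+S^\perp z$ lies in $\cV_\Lambda$, so its norm in $\cV$ is at most $\sqrt2\,\|\Delta z+S^\perp z\|_N$.
\end{proof}

The next estimate gains a factor $N$ over Lemma~\ref{lem:strong}. Its proof reflects all sample points in the same random set of coordinates. This makes the parity classes of $S^\perp$ orthogonal. It also changes the least-squares weights, but these depend holomorphically on the reflection. We write $\Delta_\nu\in\mathcal L(\cZ,V)$ for the Legendre coefficients of $\Delta$.

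\begin{proposition}\label{prop:signs}
For all $\nu\in\cF$ and all deterministic $v\in V$ and $f\in\cV$,
\[
\E[\one_\Omega\|\Delta_\nu^*v\|^2]\le C\tau^2\|v\|^2,\qquad
\big(\E[\one_\Omega\|\Delta^*f\|^2]\big)^{1/2}\le C\tau\sum_\nu\|f_\nu\| .
\]
\end{proposition}

\begin{proof}
The second bound follows from the first, because $\Delta^*f=\sum_\nu\Delta_\nu^*f_\nu$. For $\nu\notin\Lambda$ we have $\|\Delta_\nu\|=\|S_\nu\|\le C\tau$. So let $\nu\in\Lambda$.

Let $s\in\{-1,1\}^{\N}$ consist of independent uniform signs, independent of the sample, and let $sy$ denote the coordinatewise product. The reflected sample $(sy^i)_i$ has the same law as $(y^i)_i$. Since $P_\kappa(sy)=s^\kappa P_\kappa(y)$, reflection conjugates $G_\Lambda$ by a diagonal sign matrix and leaves $\Omega$ unchanged. We fix a sample in $\Omega$ and write $\Delta_\nu[s]$ for the coefficient computed from its reflection. By \eqref{eq:Y}, it suffices to prove
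\begin{equation}\label{eq:goal}
\E_s\|\Delta_\nu[s]^*v\|^2\le C\tau^2Y\|v\|^2 .
\end{equation}

Write $\Phi=\Phi_\Lambda$, and let $\mathbf K(t)=\operatorname{diag}(K(ty^i))_{i\le N}$ act on $V^N$. For the reflected sample, $\Delta z+S^\perp z$ is the least-squares fit of $S^\perp z$ with weights $\mathbf K(s)$. The normal equations read
\[
\big(s^\kappa\Delta_\kappa[s]z\big)_{\kappa\in\Lambda}=(\Phi^*\mathbf K(s)\Phi)^{-1}\Phi^*\mathbf K(s)\big(S^\perp(sy^i)z\big)_{i\le N}.
\]
Taking adjoints gives $\Delta_\nu[s]^*v=s^\nu L(s)\omega(s)$, where
\[
\omega(t)=\mathbf K(t)\Phi(\Phi^*\mathbf K(t)\Phi)^{-1}(e_\nu\otimes v),\qquad
L(s)x=\sum_{\kappa\notin\Lambda}s^\kappa S_\kappa^*\hat x_\kappa .
\]
Here $e_\nu$ is a unit coordinate vector, and $\hat x_\kappa=\frac1N\sum_iP_\kappa(y^i)x_i$ for $x\in V^N$.

First let $x\in V^N$ be independent of $s$. We have $s^\kappa=s^\sigma$ for $\kappa\equiv\sigma$, and the functions $s^\sigma$ are orthonormal. We apply the Cauchy--Schwarz inequality within each parity class, using \eqref{eq:sums} and \eqref{eq:coef}:
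\begin{equation}\label{eq:frozen}
\begin{split}
\E_s\|L(s)x\|^2&=\sum_\sigma\Big\|\sum_{\kappa\notin\Lambda,\ \kappa\equiv\sigma}S_\kappa^*\hat x_\kappa\Big\|^2
\le C\sum_{\kappa\notin\Lambda}m_\kappa^2\|\hat x_\kappa\|^2\\
&\le C\tau^2\sum_l4^{-l}\|\Phi_{\Lambda^l}^*x\|^2\le C\tau^2Y\|x\|_N^2 .
\end{split}
\end{equation}

Next we treat the dependence of $\omega$ on $s$. The map $t\mapsto ty^i$ is linear, does not increase $\|\cdot\|_b$, and maps $U$ into $U$. It therefore maps $O_\eps$ into $O_\eps$. By \eqref{eq:coercive},
\[
\operatorname{Re}\langle\Phi^*\mathbf K(t)\Phi\theta,\theta\rangle\ge\tfrac14a_{\min}^2\|\theta\|^2\qquad(t\in O_\eps).
\]
By the Lax--Milgram lemma, $\omega$ is $(b,\eps)$-holomorphic with values in $(V^N,\|\cdot\|_N)$. Its bound is $C\|v\|$, uniformly in $N$ and in the sample. Lemma~\ref{lem:major} gives
\[
\omega(s)=\sum_{\kappa\in\cF}P_\kappa(s)\,\omega_\kappa,\qquad\sum_\kappa w_\kappa^{1/2}\|\omega_\kappa\|_N\le C\|v\| .
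\]
The vectors $\omega_\kappa$ do not depend on $s$. Minkowski's inequality and \eqref{eq:frozen} yield
\[
\big(\E_s\|L(s)\omega(s)\|^2\big)^{1/2}\le\sum_\kappa w_\kappa^{1/2}\big(\E_s\|L(s)\omega_\kappa\|^2\big)^{1/2}\le C\tau\sqrt Y\,\|v\|,
\]
which is \eqref{eq:goal}.
\end{proof}

\subsection{Convergence of rERM to OCP}

\begin{lemma}\label{lem:reduced}
On $\Omega$ we have $\|z_N^\circ-z^*\|\le C\|\Delta\|$. Moreover, for every unit vector $\phi\in\cZ$,
\[
\E[\one_\Omega\langle\phi,z_N^\circ-z^*\rangle^2]\le CN^{-2/p},\qquad
\E[\one_\Omega\|z_N^\circ-z^*\|^2]\le C(1+\gamma^2)N^{-2/p}.
\]
\end{lemma}

\begin{proof}
The optimality condition of the rERM and \eqref{eq:opt} give
\[
H_N(z_N^\circ-z^*)=S^*g-S_N^*(g+\cM\Delta z^*)=-\Delta^*g-S_N^*\cM\Delta z^* .
\]
This proves the first claim. Since $\|H_N-H\|\le C\|\Delta\|$, it also shows that
\begin{equation}\label{eq:linear}
z_N^\circ-z^*=-H^{-1}\Delta^*g-H^{-1}S^*\cM\Delta z^*+\zeta,\qquad\|\zeta\|\le C\|\Delta\|^2 .
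\end{equation}
By Lemma~\ref{lem:strong} and $p\le1$, we have $\E[\one_\Omega\|\zeta\|^2]\le CN^{2-4/p}\le CN^{-2/p}$. Proposition~\ref{prop:signs} bounds the mean square of the first term by $C\tau^2$.

The inner product of the second term with $\phi$ is $-\langle\Delta^*f,z^*\rangle$, where $f=\cM SH^{-1}\phi$. This $f$ is deterministic and $\sum_\nu\|f_\nu\|\le C$, so Proposition~\ref{prop:signs} proves the second claim.

For the last claim, write $S^*\cM\Delta=\sum_\nu S_\nu^*\cM\Delta_\nu$. With an orthonormal basis $(\phi_k)$ of $\cZ$,
\[
\E[\one_\Omega\|S_\nu^*\cM\Delta_\nu\|^2]\le\sum_k\E[\one_\Omega\|\Delta_\nu^*\cM S_\nu\phi_k\|^2]\le C\tau^2\|\cM S_\nu\|_{\mathrm{HS}}^2 .
\]
By Minkowski's inequality, the second term of \eqref{eq:linear} has mean square at most $C\gamma^2\tau^2$.
\end{proof}

\subsection{Expansion of pERM around rERM}

\begin{lemma}\label{lem:penalty}
On $\Omega$, problem \eqref{eq:perm} has a unique solution for every $\lambda>0$. With $\chi=\lambda^{-1}+\lambda\|R\|$,
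\[
\|z_N^\lambda-z_N^\circ\|+\|u_N^\lambda-S_Nz_N^\circ\|_{\cV}\le C\chi .
\]
There are $z_-,z_+\in\cZ$, depending on the sample but not on $\lambda$, such that
\[
\|z_N^\lambda-z_N^\circ-\lambda^{-1}z_--\lambda z_+\|\le C\chi^2 .
\]
Consequently, $\|\widehat z_N^{\,\lambda}-z_N^\circ\|\le C\chi^2$.
\end{lemma}

\begin{proof}
Let $\cQ_\Lambda:\cV_\Lambda\to L^2_\mu(U,\fJ)$ apply $\cQ$ pointwise. Put $F=\cQ_\Lambda S_N$ and $T=\cQ_\Lambda\cD^{-1}\cQ_\Lambda^*$. Both have norm at most $C$, and $H_N=\alpha I+F^*F$. Substitute $u=S_Nz+v$ with $v\in\cV_\Lambda$. The least-squares residual $AS_Nz-\cB z$ is empirically orthogonal to $Av$. So twice the objective equals
\[
\|Fz+\cQ_\Lambda v-u_0\|^2+\alpha\|z\|^2+\lambda\langle Rz,z\rangle+\lambda\langle\cD v,v\rangle .
\]
This is strongly convex. Let $(z,v)$ be its minimizer and $\varrho=Fz+\cQ_\Lambda v-u_0$. Comparison with $(0,0)$ gives $\|\varrho\|^2+\alpha\|z\|^2\le\|u_0\|^2$. The optimality conditions imply
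\begin{equation}\label{eq:kkt}
v=-\lambda^{-1}\cD^{-1}\cQ_\Lambda^*\varrho,\qquad
\varrho=Fz-u_0-\lambda^{-1}T\varrho,\qquad
\alpha z+\lambda Rz+F^*\varrho=0 .
\end{equation}
Since $H_Nz_N^\circ=F^*u_0$, we obtain
\begin{equation}\label{eq:fixed}
z=z_N^\circ+\lambda^{-1}H_N^{-1}F^*T\varrho-\lambda H_N^{-1}Rz .
\end{equation}
Put $\varrho^\circ=Fz_N^\circ-u_0$. By \eqref{eq:kkt} and \eqref{eq:fixed},
\[
\|z-z_N^\circ\|+\|v\|+\|\varrho-\varrho^\circ\|\le C\chi,
\]
which proves the first bound. Replacing $(z,\varrho)$ by $(z_N^\circ,\varrho^\circ)$ on the right of \eqref{eq:fixed} therefore causes an error of at most $C\chi^2$. This proves the expansion, with $z_-=H_N^{-1}F^*T\varrho^\circ$ and $z_+=-H_N^{-1}Rz_N^\circ$.

The combination \eqref{eq:extra} preserves constants and annihilates the functions $\lambda^{-1}$ and $\lambda$. Doubling or halving $\lambda$ at most doubles $\chi$. The last claim follows.
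\end{proof}

\subsection{Convergence of pERM to OCP}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with $0<p\le1$. Let $N>C_0/\eta$, let $\Lambda$ be given by \eqref{eq:Lambda}, and let $\lambda>0$. The solution of the pERM \eqref{eq:perm} satisfies
\begin{equation}\label{eq:main1}
\E\big[\|z_N^\lambda-z^*\|^2+\|u_N^\lambda-u^*\|_{\cV}^2\big]\le C\Big(\frac1{\lambda^2}+\frac{\lambda^2}{N^{4/p-2}}\Big).
\end{equation}
The extrapolated control \eqref{eq:extra} satisfies
\begin{align}
\sup_{\|\phi\|=1}\E\langle\phi,\widehat z_N^{\,\lambda}-z^*\rangle^2&\le C\Big(\frac1{N^{2/p}}+\frac1{\lambda^4}+\frac{\lambda^4}{N^{8/p-4}}\Big),\label{eq:main2}\\
\E\|\widehat z_N^{\,\lambda}-z^*\|^2&\le C(1+\gamma^2)\Big(\frac1{N^{2/p}}+\frac1{\lambda^4}+\frac{\lambda^4}{N^{8/p-4}}\Big).\label{eq:main3}
\end{align}
In particular, for $\lambda=N^{1/p-1/2}$,
\[
\E\|\widehat z_N^{\,\lambda}-z^*\|^2\le C(1+\gamma^2)N^{-2/p},\qquad\E\|u_N^\lambda-u^*\|_{\cV}^2\le CN^{1-2/p}.
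\]
The rate for the control holds for all $\lambda\in[N^{1/(2p)},N^{3/(2p)-1}]$.
\end{theorem}

\begin{proof}
The event $\Omega^c$ contributes at most $CN^{-2/p}$ to each expectation. By Lemma~\ref{lem:strong} and \eqref{eq:Y},
\[
\E[\one_\Omega\|\Delta\|^2]\le CN^{1-2/p},\qquad
\E[\one_\Omega\chi^k]\le C\big(\lambda^{-k}+\lambda^kN^{k(1-2/p)}\big)\quad(k=2,4).
\]
On $\Omega$, Lemmas~\ref{lem:reduced} and \ref{lem:penalty} bound both errors in \eqref{eq:main1} by $C(\chi+\|\Delta\|)$. Since $2N^{1-2/p}\le\lambda^{-2}+\lambda^2N^{2-4/p}$, this proves \eqref{eq:main1}. For \eqref{eq:main2} and \eqref{eq:main3}, combine $\|\widehat z_N^{\,\lambda}-z_N^\circ\|^2\le C\chi^4$ with Lemma~\ref{lem:reduced}.
\end{proof}

\begin{remark}
The hypotheses differ from those behind \eqref{eq:old}. There, $\theta\in\R^d$, and the adjoint of the constraint derivative must be bounded below on $L^2_\mu(U,W')$. The control component of this adjoint is $w\mapsto-\cB^*\int w\,d\mu$. Mean-zero functions are thus mapped into $\R^d$. For the uniform measure they form an infinite-dimensional space, so that hypothesis cannot be used here. Lemma~\ref{lem:penalty} takes its place, and $R$ measures the failure of the surrogate to be feasible.
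\end{remark}

\begin{remark}
If the tracking term is also sampled, as in \cite{GSW}, then \eqref{eq:main1} holds with an additional term $C/N$. Indeed, the proof of Lemma~\ref{lem:penalty} applies with $(\fJ^N,\|\cdot\|_N)$ in place of $L^2_\mu(U,\fJ)$. Since $\|\Delta z\|_N^2\le C\langle Rz,z\rangle$, the corresponding $z_N^\circ$ lies within $C\|R\|^{1/2}$ of the sample average solution with exact states. By strong convexity, the latter lies within $\alpha^{-1}\|(\E_N-\E)S(y)^*g(y)\|$ of $z^*$, and this quantity has mean square at most $C/N$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

A scalar state equation suffices for both lower bounds. Let $V=W'=\cZ=\fJ=\R$, $\cQ=\cB=\alpha=u_0=1$ and $\|b\|_{\ell^1}\le1$. Let $\mathfrak A(b)$ be the set of all $A$ satisfying Assumption~\ref{ass} with $\eps_0=a_{\max}=1$ and $a_{\min}=1/3$. On this class, $\gamma\le C$.

Let $n=C_1N$ and $\mathsf X=(y^i_j)\in\R^{N\times n}$. By \cite[Theorem 4.6.1]{Ver}, the smallest singular value of $\sqrt3\,\mathsf X^\top$ is at least $\sqrt n-C(\sqrt N+t)$ with probability at least $1-2e^{-t^2}$. We fix an absolute integer $C_1\ge2$ such that
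\begin{equation}\label{eq:smin}
\Prob(\mathsf X\mathsf X^\top\ge N\,I)\ge1/2 .
\end{equation}
Let $\delta\le1/3$ be a small absolute constant and $\beta=\delta b_n$. For $h=(h_0,h')\in[-\beta,\beta]^{n+1}$, put
\[
S_h(y)=2+h_0+\sum_{j=1}^nh_jy_j,\qquad A_h=1/S_h .
\]
On $O_1$ we have $|S_h-2|\le3\delta$, so $A_h\in\mathfrak A(b)$. The optimal control is
\[
z^*(h)=\frac{2+h_0}{1+(2+h_0)^2+|h'|^2/3}.
\]
Since $|h|\le2\delta$, we have $z^*(h)=2/5+O(\delta)$ and $\nabla z^*(h)=(-3/25,0,\dots,0)+O(\delta)$ in the Euclidean norm, uniformly in $n$.

\subsection{Arbitrary estimators}

\begin{theorem}\label{thm:minimax}
Let $\widetilde z$ and $\widetilde u$ be measurable functions of $(y^i,A(y^i))_{i\le N}$, which may depend on $b$. With an absolute constant $c>0$,
\[
\sup_{A\in\mathfrak A(b)}\E|\widetilde z-z^*|^2\ge c\,b_{C_1N}^2,\qquad
\sup_{A\in\mathfrak A(b)}\E\|\widetilde u-u^*\|_{\cV}^2\ge c\,Nb_{C_1N}^2 .
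\]
\end{theorem}

\begin{proof}
We use the integration by parts behind the van Trees inequality \cite{GL}. Give $h$ the density $q(h)=\prod_{j=0}^n\beta^{-1}\cos^2(\pi h_j/(2\beta))$ on the cube, and condition on the sample points. Suppose $v=(v_0,v')\neq0$ satisfies $v_0\one+\mathsf Xv'=0$. Then the data, and hence any real estimator $\psi$, are constant along lines in direction $v$. If $\varphi$ is smooth and $\psi$ has finite risk, it follows that $\int(\psi-\varphi)\,\partial_vq=\int q\,\partial_v\varphi$. Since $\int(\partial_vq)^2/q=\pi^2|v|^2/\beta^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:vt}
\int(\psi-\varphi)^2q\ge\frac{\beta^2}{\pi^2|v|^2}\Big(\int q\,\partial_v\varphi\Big)^2 .
\end{equation}

On the event in \eqref{eq:smin}, take $v_0=1$ and $v'=-\mathsf X^\top(\mathsf X\mathsf X^\top)^{-1}\one$. Then $|v'|\le1$, so $\partial_vz^*\le-1/10$ for small $\delta$. Apply \eqref{eq:vt} with $\varphi=z^*$ and average over the sample. This proves the first bound.

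For the second, take $v_0=0$ and a unit vector $v'\in\ker\mathsf X$. Put $\ell(y)=\sqrt3\sum_{j\le n}v'_jy_j$ and
\[
\varphi(h)=\sqrt3\,\langle u^*,\ell\rangle_{\cV}=z^*(h)\langle v',h'\rangle.
\]
Then $\partial_v\varphi\ge1/3$ for small $\delta$. By \eqref{eq:vt}, $\int\langle\widetilde u-u^*,\ell\rangle^2q\ge c\beta^2$. An orthonormal basis of $\ker\mathsf X$ yields at least $N$ orthonormal functions $\ell$. Bessel's inequality completes the proof.
\end{proof}

Let $p<1$, and choose a positive nonincreasing sequence with
\begin{equation}\label{eq:flat}
b_1=\dots=b_n=(2n)^{-1/p},\qquad\|b\|_{\ell^p}\le1 .
\end{equation}
The constants in Theorem~\ref{thm:main} are uniform over $\|b\|_{\ell^p}\le1$. The two theorems therefore give
\[
\sup_{\|b\|_{\ell^p}\le1}\ \inf_{\widetilde z}\ \sup_{A\in\mathfrak A(b)}\E|\widetilde z-z^*|^2\asymp N^{-2/p},
\]
and likewise the order $N^{1-2/p}$ for the state. For every $p\le1$, the fixed sequence $b_j=c\,(j\log^2(j+1))^{-1/p}$ shows that neither exponent can be improved.

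\subsection{A single penalty parameter}

\begin{theorem}\label{thm:single}
Let $p<1$, let $b$ satisfy \eqref{eq:flat}, and let $A=A_h$ with $h=(0,\beta,\dots,\beta)$. For all sufficiently large $N$,
\[
\E\Big[\inf_{\lambda>0}|z_N^\lambda-z^*|^2\Big]\ge cN^{1-2/p}.
\]
\end{theorem}

\begin{proof}
Work on $\Omega$ with the notation of Lemma~\ref{lem:penalty}. Now $F$ is a polynomial in $\cV_\Lambda$, and $R\in[0,1]$ is a number. Comparing $F$ with the constant $2$ in the definition of $S_N$ gives $\|F-2\|_{\cV}=O(\delta)$. Hence $z_N^\circ=2/5+O(\delta)$ and $\|\varrho^\circ+1/5\|_{\cV}=O(\delta)$, with absolute constants.

On $\cV_\Lambda$ we have $T=\cD^{-1}$. With $E_\lambda=(I+\lambda\cD)^{-1}$, the second equation in \eqref{eq:kkt} becomes $\varrho=(I-E_\lambda)(Fz_N^\lambda-1)$. Insert this in the third equation and use $z_N^\circ+\langle F,\varrho^\circ\rangle=0$:
\[
\big(1+\lambda R+\langle F,(I-E_\lambda)F\rangle\big)(z_N^\circ-z_N^\lambda)=\lambda Rz_N^\circ-\langle F,E_\lambda\varrho^\circ\rangle .
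\]
The spectrum of $(1+\lambda)E_\lambda$ lies in $[2/3,18]$. For small $\delta$ it follows that $-\langle F,E_\lambda\varrho^\circ\rangle\ge c/(1+\lambda)$. Penalty bias and locking thus have the same sign, and
\begin{equation}\label{eq:samesign}
z_N^\circ-z_N^\lambda\ge c\,\frac{\lambda R+(1+\lambda)^{-1}}{1+\lambda R}\ge\frac c4\sqrt R\qquad\text{for all }\lambda>0 .
\end{equation}
For the last step, the fraction is at least $1/4$ if $\lambda\le1$ or $\lambda R\ge1$. Otherwise it is at least $\frac12(\lambda R+\frac1{2\lambda})\ge\sqrt{R/2}$.

It remains to bound $R$ from below. Let $\Pi$ be the orthogonal projection of $\R^N$ onto the orthogonal complement of the range of $\Phi_\Lambda$. It has rank at least $N/2$, and $R\ge\beta^2|\Pi\mathsf X\one|^2/(9N)$. Reflect the sample as in Proposition~\ref{prop:signs}. This leaves $\Omega$ and $\Pi$ unchanged and turns $\mathsf X\one$ into $\mathsf X(s_j)_{j\le n}$. By \eqref{eq:smin}, for large $N$,
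\[
\E[\one_\Omega R]\ge\frac{\beta^2}{9N}\,\E[\one_\Omega\operatorname{Tr}(\Pi\mathsf X\mathsf X^\top)]\ge cN\beta^2\ge cN^{1-2/p}.
\]
Lemma~\ref{lem:reduced} gives $\E[\one_\Omega|z_N^\circ-z^*|^2]\le CN^{-2/p}$. The claim follows from \eqref{eq:samesign} and the triangle inequality.
\end{proof}

\section{Conclusions}\label{sec:concl}

Three penalized one-shot problems on one sample recover the optimal control with mean squared error $O(N^{-2/p})$ whenever $\gamma<\infty$. This is the best rate available from evaluations of the operator at independent points drawn from $\mu$. The method needs neither a solve with $A(y)$ nor a surrogate for the adjoint state.

Like the consistency theorem of \cite{GSW}, the result concerns exact minimizers and does not estimate the cost of computing them. The index set requires knowledge of $b$ and $\eps$. The constants, in particular those of Lemma~\ref{lem:gram}, are far from practical values. We do not know whether the norm estimate remains true when $\gamma=\infty$. The expansion in the penalty parameter relies on the linearity of the surrogate space, so neural network surrogates and control constraints are not covered.

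\end{document}
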